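\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumerate,algorithm,hyperref}
\usepackage[noend]{algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\bs}{\bar\sigma}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf Maximum Multiscale Entropy and\\ the K\"ahler--Ricci Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asadi and Abbe showed that a distribution of maximum multiscale entropy is computed by alternately coarse-graining a density and raising it to a power, a procedure resembling the renormalization group. This paper identifies the flow which that procedure generates. Consider lattice signals with values in any convex body, any continuous finite-range energy, and equal weight on the entropy per site at every dyadic scale. As the number of scales grows, the procedure converges to a K\"ahler--Ricci flow. The energy enters only through the initial potential, which is its ordinary thermodynamic free energy. The maximizing distribution converges to a branching Brownian motion in the evolving metric: locally it is $1/f$ noise whose covariance is the inverse metric. For large times the energy is forgotten, and the rescaled flow tends to the K\"ahler--Einstein potential of Cheng and Yau. As an application, we determine the infinite-depth limit of residual networks regularized by this multiscale entropy.
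\end{abstract}

\section{Introduction}
A signal can be random at one resolution and predictable at another. Independent pixels maximize ordinary entropy, yet their averages over large blocks are nearly constant. Zhang \cite{Zh} proposed to measure complexity by adding up the entropies of a signal over all resolutions, and argued that among Gaussian signals this favors $1/f$ noise. Fogedby \cite{Fo} left open the description of the maximizers in general, and suggested a connection with the renormalization group.

Asadi and Abbe \cite{AA} found the connection for finitely many scales. They proved that the maximizer of a weighted sum of entropies under a mean constraint is obtained by iterating two operations: coarse-grain the current density, then raise it to a power. The iteration has been solved when it preserves a parametric family, namely for Gaussian, Dirichlet and one-dimensional Ising models \cite{AA,As}. The main use of a renormalization group, however, is to say what happens to a \emph{general} system after \emph{many} steps. That is the question studied here.

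Let $W$ be a signal on a lattice cube of side $2^d$, with values in a convex body $K\subset\R^m$. Let $W^{(k)}$ consist of its $n_k$ averages over blocks of side $2^k$, and let $h$ denote differential entropy. For an energy per site $f_d$, we minimize over the distribution $P$ of $W$ the Lagrangian
\begin{equation}\label{J}
J_d(P)\triangleq\E[f_d(W)]-\tau\,\frac{h(W)}{n_0}-\frac{\lambda}{d}\sum_{k=0}^{d}\frac{h(W^{(k)})}{n_k},\qquad \tau\ge0,\quad\lambda>0 .
\end{equation}
The first two terms are the classical Gibbs functional at temperature $\tau$. The last is the dyadic form of Zhang's complexity, normalized so that it competes with the energy on equal terms. We show that as $d\to\infty$ the solution is governed by the equation
\begin{equation}\label{flow}
\partial_tu=\tfrac12\log\det\nabla^2u ,
\end{equation}
where $t=\lambda k/d$ is the logarithmic length scale and $u(t,x)$ is the effective energy of a block with average $x$. In terms of the metric $g=\sum u_{ij}(\dd x_i\dd x_j+\dd y_i\dd y_j)$ on $\operatorname{int}K\times\R^m$, equation \eqref{flow} is the K\"ahler--Ricci flow
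\[
\partial_tg=-\mathrm{Ric}(g).
\]
The interaction need not be convex, weak or hierarchical, and the classical system may be at a phase transition.

\subsection{Contributions of this paper}
\begin{enumerate}[(I)]
\item Theorem \ref{thm:RG} shows that the effective energies produced by the procedure of \cite{AA} converge to a solution of \eqref{flow}, and gives the limiting optimal value. Proposition \ref{prop:flow} constructs this solution from arbitrary convex initial data.
\item Theorem \ref{thm:max} describes the maximizer. Outside a vanishing fraction of the scales, it is approximated in mean square by an explicit cascade, which is a branching Brownian motion for the metrics $g$.
\item Theorem \ref{thm:KE} identifies the attractor of the flow, which depends on $K$ alone. It also gives an analogue of the central limit theorem for the map $p\mapsto\sqrt{p*p}$, whose limit is a K\"ahler--Einstein potential.
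\item Theorem \ref{thm:NN} shows that, for very deep residual networks, regularization by this multiscale entropy becomes a deterministic weight penalty given by the flow.
\end{enumerate}
The results concern bounded continuous variables and block averaging. We do not treat decimation or discrete alphabets, and we give no rates of convergence.

\subsection{Further relations with prior work}
\paragraph{Renormalization and geometric flows.}
Friedan \cite{Fr} obtained the Ricci flow as the one-loop renormalization of sigma models. There a metric is part of the model, whereas \eqref{J} contains none. A logarithm of a Hessian also appears in the Wegner--Houghton equation \cite{WH} when one keeps only a local potential. For \eqref{J} such a reduction turns out to be exact in the limit.

\paragraph{Iterations in K\"ahler geometry.}
Tsuji \cite{Ts} constructed K\"ahler--Einstein metrics by iterating Bergman kernels. Berman showed that Bergman and Sinkhorn iterations converge to parabolic Monge--Amp\`ere equations in a double scaling limit \cite{Be,Be2}. These are the closest precedents for Lemma \ref{lem:scheme}, which treats a different iteration by the same principle of monotonicity and consistency \cite{BS}. They do not involve interacting lattice systems or an optimal random field.

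\paragraph{Martingales of maximum entropy.}
Following a question of Aldous, the papers \cite{BB,GHPR,BWZ} maximize the integrated log-determinant of the covariance of a continuous martingale on an interval or a simplex. Their Bellman equation is \eqref{flow}, up to normalization. The optimal martingales of \cite{BB,BWZ} are the special cases of our limiting diffusion in which $K$ is an interval or a simplex and the initial potential vanishes. Here this control problem emerges from a lattice model, with length scale playing the role of time.

\paragraph{The limiting equation.}
On compact manifolds the flow was studied by Cao \cite{Cao} and, as the Hesse--Koszul flow, by Puechmorel and T\^o \cite{PT} among others. The solution selected by \eqref{J} is analogous to the instantaneously complete Ricci flows on surfaces \cite{GT}. Our third-derivative bound uses Calabi's maximum principle method \cite{Ca}. It is a parabolic counterpart of the self-concordance of the Cheng--Yau potential, proved by Hildebrand \cite{Hi} and Fox \cite{Fox}.

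\section{Multiscale entropies of lattice signals}\label{sec:setup}
Throughout, $K\subset\R^m$ is compact and convex, with nonempty interior $\Omega$ and diameter $\Delta$. Fix a lattice dimension $\nu\ge1$, and put $\Lambda_d\triangleq\{1,\dots,2^d\}^\nu$ and $b\triangleq2^\nu$. For a signal $w$ and a function $V$ on $K$, let $\av{V(w)}$ be the average of $V(w_i)$ over the sites of $w$.

\begin{definition}[Block averaging]
The map $T:K^{\Lambda_j}\to K^{\Lambda_{j-1}}$ replaces each dyadic block of $b$ sites, the children, by their average, the parent. For $W\in K^{\Lambda_d}$ we set $W^{(k)}\triangleq T^kW$, which has $n_k\triangleq b^{d-k}$ sites.
\end{definition}

\begin{definition}[Local energy]
Given a finite nonempty $B\subset\mathbb Z^\nu$ and a continuous $\phi:K^B\to\R$, let
$f_d(w)\triangleq b^{-d}\sum_{i:\,i+B\subset\Lambda_d}\phi(w_{i+B})$.
\end{definition}

\begin{example}
For color images, $\nu=2$ and $K=[0,1]^3$, and $\phi$ may be any continuous statistic of a patch. For a ferromagnet with bounded spins, take $K=[-1,1]$ and let $\phi$ be a double-well potential plus a nearest-neighbor coupling.
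\end{example}

Write $\eps\triangleq\lambda/d$ and $\vt\triangleq\eps b/(b-1)$. Let $\bs_k$ be the sum of the weights that \eqref{J} places on $h(W^{(0)}),\dots,h(W^{(k)})$. The temperature per site at scale $k$ is
\begin{equation}\label{temp}
\vt_k\triangleq n_k\bs_k=\tau b^{-k}+\vt\,(1-b^{-k-1}).
\end{equation}
Integrals and conditional entropies on a fiber $\{Tw=z\}$ are taken with respect to the measure which, integrated against $\dd z$, gives Lebesgue measure. By the chain rule,
\begin{equation}\label{chain}
J_d(P)=\E[f_d(W)]-\sum_{k<d}\bs_k\,h(W^{(k)}|W^{(k+1)})-\bs_d\,h(W^{(d)}).
\end{equation}
All these entropies are bounded above, so they are all finite when $J_d(P)<\infty$.

\begin{definition}[Effective energies]
For $G$ bounded below, let $R_kG(z)\triangleq-\bs_k\log\int_{Tw=z}e^{-G(w)/\bs_k}$, where $w$ ranges over $K$-valued signals. Let $P^G_k(\cdot|z)$ be the distribution on the fiber proportional to the integrand. Set $F_0\triangleq f_d$ and $F_{k+1}\triangleq R_kF_k$.
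\end{definition}

The densities proportional to $e^{-F_k/\bs_k}$ are the intermediate distributions of \cite[Algorithm 1]{AA}. The Gibbs variational identity reads
\begin{equation}\label{gibbs}
\E[G(W^{(k)})]-\bs_kh(W^{(k)}|W^{(k+1)})=\E[R_kG(W^{(k+1)})]+\bs_kD\big(P_{W^{(k)}|W^{(k+1)}}\big\|P_k^G\big|P_{W^{(k+1)}}\big).
\end{equation}
Together with \eqref{chain} it recovers \cite[Theorem 1]{AA}: the optimal distribution draws $W^{(d)}$ with density proportional to $e^{-F_d/\bs_d}$ and refines it with the kernels $P_k^{F_k}$. In particular,
\begin{equation}\label{value}
\min J_d=-\bs_d\log\int_Ke^{-F_d(x)/\bs_d}\,\dd x .
\end{equation}

One classical quantity is needed. For $j\ge\ell$, deleting the terms that straddle blocks of side $2^\ell$ gives, with a constant $C_\phi$,
\begin{equation}\label{cut}
\big|f_j(w)-\text{(average of $f_\ell$ over the dyadic blocks of side $2^\ell$)}\big|\le C_\phi2^{-\ell}.
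\end{equation}

\begin{definition}[Thermodynamic free energy]
For $x\in\Omega$, let $u_{0,\ell}(x)$ be the infimum of $\E[f_\ell(W)]-\tau b^{-\ell}h(W)$ over distributions on $K^{\Lambda_\ell}$ with finite entropy and $\E\av W=x$. Set $u_0\triangleq\lim_\ell u_{0,\ell}$.
\end{definition}

The functions $u_{0,\ell}$ are finite, convex and uniformly bounded below. Tiling with independent copies gives $u_{0,j}\le u_{0,\ell}+C_\phi2^{-\ell}$ for $j\ge\ell$. Hence the limit exists, is finite and convex, and satisfies $u_0\le u_{0,\ell}+C_\phi2^{-\ell}$. It need not be smooth or strictly convex. Every continuous convex function on $K$ arises as $u_0$: take it as a single-site energy, with $\tau=0$.

\section{Maximum multiscale entropy and the K\"ahler--Ricci flow}\label{sec:main}
\subsection{The flow}
\begin{definition}[Barrier solution]
A barrier solution with initial value $u_0$ is a continuous function $u$ on $[0,\infty)\times\Omega$ with $u(0,\cdot)=u_0$ which, for $t>0$, is smooth, has $\nabla^2u\succ0$, solves \eqref{flow}, and tends to $+\infty$ as $x\to\partial\Omega$.
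\end{definition}

\begin{proposition}\label{prop:flow}
Every convex $u_0:\Omega\to\R$ has exactly one barrier solution. For $t>0$, its directional derivatives and Hessian satisfy
\begin{equation}\label{sc}
|u_{eee}|\le2t^{-1/2}u_{ee}^{3/2},\qquad\nabla^2u\succeq t\Delta^{-2}I .
\end{equation}
\end{proposition}

From now on $u$ is the barrier solution whose initial value is the thermodynamic free energy, and $u=+\infty$ on $\partial\Omega$ for $t>0$. The metric $g$ of the introduction is K\"ahler in the coordinates $x+iy$. Its Ricci tensor is $-\frac12\sum(\log\det\nabla^2u)_{ij}(\dd x_i\dd x_j+\dd y_i\dd y_j)$, so differentiating \eqref{flow} twice gives $\partial_tg=-\mathrm{Ric}(g)$.

\subsection{The limit of the renormalization group}
The effective energies contain a divergent constant that depends on neither $\phi$ nor the shape of $K$. To remove it, define
\[
\kappa(s)\triangleq\frac{ms}{2b}\big(\log b+(b-1)\log(2\pi s)\big),\qquad\kappa\triangleq\kappa(\vt).
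\]

\begin{theorem}\label{thm:RG}
Fix $K$, $\nu$, a local energy, $\tau\ge0$ and $\lambda>0$. For every compact $C\subset\Omega$ and every sequence $k_d\to\infty$ with $k_d\le d$,
\[
\lim_{d\to\infty}\ \max_{k_d\le k\le d}\ \sup_{w\in C^{\Lambda_{d-k}}}\big|F_k(w)+k\kappa-\av{u(k\eps,w)}\big|=0 .
\]
Moreover, $\min J_d+d\kappa\to\min_xu(\lambda,x)$.
\end{theorem}

The proof is in the Appendix and has two stages. Over the first few scales the temperature $\tau$ dominates \eqref{temp}. The procedure then performs the classical thermodynamic limit, and the interaction reduces to the single-site potential $u_0$. From then on the temperature per site is small. Each further step is a Laplace integral, which adds about $\frac\eps2\log\det\nabla^2u$. Since $R_k$ is monotone and commutes with constants, errors are never amplified, and no regularity of $F_k$ is needed.

\begin{example}[Phase coexistence disappears]
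Adding an external field $-\xi\cdot\av w$ to the energy replaces $u$ by $u-\xi\cdot x$. The limiting optimal value $\min_x\{u(\lambda,x)-\xi\cdot x\}$ is therefore smooth in $\xi$, and by \eqref{sc} the susceptibility is at most $\Delta^2/\lambda$. This holds for every interaction and every $\lambda>0$, even when the classical system has a first-order transition in the field.
\end{example}

\subsection{The limit of the maximizer}
Let $x^\star\triangleq\argmin u(\lambda,\cdot)$. Put $\Sigma(t,x)\triangleq(\nabla^2u(t,x))^{-1/2}$ on $\Omega$ and $\Sigma\triangleq0$ elsewhere. Algorithm \ref{alg} generates a signal from coarse to fine, down to a scale $t_0\in(0,\lambda)$.

\begin{algorithm}
\caption{Refinement along the flow}\label{alg}
\begin{algorithmic}[1]
\State $X^{(d)}\gets x^\star$ \Comment{Coarsest scale}
\For{$k=d-1$ \texttt{down to} $\lceil t_0/\eps\rceil$, and each site of $X^{(k+1)}$, with value $x$,}
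\State draw independent $N(0,I_m)$ vectors $\xi_1,\dots,\xi_b$, with average $\bar\xi$
\State give child $j$ the value $x+\sqrt\vt\,\Sigma(k\eps,x)(\xi_j-\bar\xi)$ in $X^{(k)}$ \Comment{Refinement}
\EndFor
\end{algorithmic}
\end{algorithm}

Choose a site of $\Lambda_d$ uniformly and independently of the signals. Let $M_k$ and $X_k$ be the values of $W^{(k)}$ and $X^{(k)}$ on the block containing it.

\begin{theorem}\label{thm:max}
In the setting of Theorem \ref{thm:RG}, let $W\sim P_d$, where $P_d$ is the optimal distribution or, more generally, $J_d(P_d)-\min J_d\to0$. For each $t_0\in(0,\lambda)$, the signal $W$ can be coupled with Algorithm \ref{alg} so that
\[
\E\Big[\max_{t_0/\eps\le k\le d}|M_k-X_k|^2\Big]\to0 .
\]
Furthermore, $(M_{d-\lfloor s/\eps\rfloor})_{0\le s\le\lambda-t_0}$ converges in distribution to the solution of
\begin{equation}\label{sde}
\dd Z_s=\Sigma(\lambda-s,Z_s)\,\dd B_s,\qquad Z_0=x^\star,
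\end{equation}
which almost surely stays in $\Omega$ for all $s<\lambda$.
\end{theorem}

On functions of $x$, the Laplacian of $g$ is $\operatorname{tr}((\nabla^2u)^{-1}\nabla^2)$. So $Z$ is the $x$-component of Brownian motion along the K\"ahler--Ricci flow, run backward in time. In Algorithm \ref{alg}, two sites share a path until their blocks separate, after which their refinements use independent noise.

Since $M_k-X_k$ is a martingale, the theorem also gives $\sum_k\E|(M_k-M_{k+1})-(X_k-X_{k+1})|^2\to0$. The approximation thus resolves the individual increments at almost all scales. Inside a block with average $x$ at scale $t$, successive octaves each contribute covariance close to $\eps(\nabla^2u(t,x))^{-1}$. Equal variance per octave is the defining property of $1/f$ noise. The maximizer is therefore locally $1/f$ noise, and the flow prescribes how its amplitude depends on the local mean and on the scale.

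\section{Maximum multiscale entropy and K\"ahler--Einstein metrics}\label{sec:KE}
By a theorem of Cheng and Yau \cite{CY}, every bounded convex domain $\Omega$ has a unique smooth convex function $U$ with
\[
\det\nabla^2U=e^{2U}\ \text{ in }\Omega,\qquad U\to+\infty\ \text{ at }\partial\Omega .
\]
Its metric satisfies $\mathrm{Ric}(g)=-g$. This function plays the role of a globally attracting fixed point.

\begin{theorem}\label{thm:KE}
\begin{enumerate}[(a)]
\item For every initial value, $t^{-1}u(t,\cdot)-\frac m2(\log t-1)\to U$ locally uniformly as $t\to\infty$.
\item Fix a local energy and $\beta\in\R$, and let $P_d$ maximize $\sum_{k=0}^dh(W^{(k)})/n_k-\beta\,\E[f_d(W)]$. Then the conclusions of Theorem \ref{thm:max} hold with $\lambda=1$, $\Sigma=(t\nabla^2U)^{-1/2}$ and $x^\star=\argmin U$, whatever the energy. Moreover, $\E\av{\dist(W,\partial K)}\to0$.
\item Let $p_0$ be a probability density that vanishes off $K$ and lies between two positive constants on $K$. Define densities $p_{k+1}(x)\propto\sqrt{(p_k*p_k)(2x)}$. Then $\frac2k\log p_k\to\min U-U$ locally uniformly on $\Omega$.
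\end{enumerate}
\end{theorem}

\begin{example}[Gray-scale images]
For $K=[0,1]$ we have $U(x)=\log(\pi/\sin\pi x)$. In the setting of (b), the gray level seen while zooming into a random pixel follows
\[
\dd Z_s=\frac{\sin\pi Z_s}{\pi\sqrt{1-s}}\,\dd B_s,\qquad Z_0=\tfrac12,
\]
which is the Aldous martingale of \cite{BB}. Almost every pixel is nearly black or nearly white. Part (c) says that $p_k(x)=(\sin\pi x)^{k/2}e^{o(k)}$ for every admissible $p_0$. Without the square root, the exponential rate would be Cram\'er's rate function, which depends on $p_0$.
\end{example}

\section{Multiscale entropic regularization of residual networks}\label{sec:NN}
Consider a residual network with $N=2^d$ layers, whose weight matrices $A_1,\dots,A_N$ lie in the unit ball $K$ of the operator norm. We allow either of the recursions
\[
h_i=h_{i-1}+N^{-1}A_i\tanh(h_{i-1}),\qquad h_i=h_{i-1}+\tanh(N^{-1}A_ih_{i-1}),
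\]
the second being the architecture of \cite{AA}. Let $L_N(A)$ be the empirical squared loss on a fixed finite training set. We take $\nu=1$, so that $T$ averages adjacent layers. The multiscale posterior is the minimizer of \eqref{J} with $L_N$ in place of $f_d$.

View $A$ as a step function in the space $\mathcal A$ of measurable maps $[0,1]\to K$. With the weak topology of $L^2$, this space is compact and metrizable. Let $L(A)$ be the empirical loss of the continuous-depth network, which is $\dot h=A(s)\tanh h$ in the first case and $\dot h=A(s)h$ in the second. Let $u$ be the flow for $\phi=0$.

\begin{theorem}\label{thm:NN}
As $N\to\infty$, the multiscale posterior gives probability tending to one to every neighborhood of the set of minimizers of
\[
\Phi(A)\triangleq L(A)+\int_0^1u(\lambda,A(s))\,\dd s .
\]
When $\tau=0$, the penalty equals $\lambda\int_0^1U(A(s))\,\dd s$ plus a constant.
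\end{theorem}

For $\phi=0$ the initial value is $u_0(x)=\tau\sup_\xi\{\xi\cdot x-\log\int_Ke^{\xi\cdot w}\dd w\}$. This multiple of the entropic barrier \cite{BE} is the penalty associated with single-scale maximum entropy \cite{GG}. Giving total weight $\lambda$ to the other scales evolves that penalty by the K\"ahler--Ricci flow for time $\lambda$.

\appendix
\section{Proofs for Section \ref{sec:main}}
By translation, assume $0\in\Omega$, so that $|x|\le\Delta$ on $K$.

\subsection{The flow}
We use the elementary comparison principle. Let $v,w$ be continuous on $[0,t_1]\times D$, with $D$ bounded and open, and let both solve \eqref{flow} with positive Hessians for $t>0$. If $v\le w$ at $t=0$ and $\limsup(v-w)\le0$ at $[0,t_1]\times\partial D$, then $v\le w$. Indeed, for $\gamma>0$, a positive maximum of $v-w-\gamma t$ would give both $\nabla^2v\preceq\nabla^2w$ and $\partial_tv\ge\partial_tw+\gamma$, contradicting \eqref{flow}.

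Let $Q$ be an open cube with center $a$ and side $\pi r$, in any orthonormal coordinates. Put
\[
G_Q(x)\triangleq-\sum_i\log\cos\frac{x_i-a_i}{r},\qquad\Gamma_Q(t,x)\triangleq tG_Q(x)+\frac m2\Big(t\log\frac t{r^2}-t\Big).
\]
Direct differentiation shows that $\Gamma_Q$ solves \eqref{flow} on $Q$, with initial value $0$.

Call a smooth function on $\R^m$ \emph{periodically convex} if its Hessian is positive definite and it differs from a multiple of $|x|^2$ by a lattice-periodic function. We use the following known result, which is long-time existence of the flow on a flat torus \cite{Cao}, \cite[Theorems 1 and 4]{PT}. For periodically convex initial data, \eqref{flow} has a smooth solution on $[0,\infty)\times\R^m$ that remains periodically convex, with the same quadratic part and lattice.

\begin{lemma}\label{lem:sc}
Such a solution satisfies $|u_{eee}|\le2t^{-1/2}u_{ee}^{3/2}$.
\end{lemma}
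\begin{proof}
The ratio $\rho\triangleq u_{eee}/u_{ee}^{3/2}$ is periodic in $x$, odd in $e$, and invariant under positive scaling of $e$. Suppose that $\sqrt t\rho$ attains a positive maximum over times $[0,t_1]$ at $(t,x,e)$. An affine change of variables alters \eqref{flow} only by an additive constant. We may therefore assume that $x=0$, $\nabla^2u(t,0)=I$ and $e=e_1$.

First-order optimality in $e$ gives $u_{11j}=0$ for $j>1$. After a rotation fixing $e_1$, the matrix $(u_{1ij})$ is thus diagonal, with entries $a_1=\rho,a_2,\dots,a_m$. Second-order optimality gives $a_j\le\rho/2$ for $j>1$.

Extend $e$ to the vector field $e(x)=e_1-\frac12\sum_ja_jx_je_j$. Put $\alpha\triangleq\nabla^3u[e,e,e]$ and $\beta\triangleq\nabla^2u[e,e]$. At $(t,0)$ we have $\beta=1$, $\nabla\beta=0$, and
\[
\partial_j^2\alpha=u_{111jj}-3a_ju_{11jj}+\tfrac32a_j^3,\qquad\partial_j^2\beta=u_{11jj}-\tfrac32a_j^2 .
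\]
Differentiating \eqref{flow} in $x_1$ three times and twice gives, at the same point,
\[
\partial_t\alpha=\sum_j\big(\tfrac12u_{111jj}-\tfrac32a_ju_{11jj}+a_j^3\big),\qquad\partial_t\beta=\sum_j\big(\tfrac12u_{11jj}-\tfrac12a_j^2\big).
\]
With $\mathcal L\triangleq\partial_t-\frac12\sum_j\partial_j^2$, we obtain $\mathcal L\alpha=\frac14\sum a_j^3$ and $\mathcal L\beta=\frac14\sum a_j^2$. Hence
\[
\mathcal L(\alpha\beta^{-3/2})=\sum_ja_j^2\Big(\frac{a_j}4-\frac{3\rho}8\Big)\le-\frac{\rho^3}8 .
\]
At the maximum, $0\le\mathcal L(\sqrt t\,\alpha\beta^{-3/2})\le\rho/(2\sqrt t)-\sqrt t\rho^3/8$. Therefore $t\rho^2\le4$.
\end{proof}

For $|\delta|<1$, the dilated function
\[
u^\delta(t,x)\triangleq u\big(t,x/(1+\delta)\big)-mt\log(1+\delta)
\]
solves \eqref{flow} on $(1+\delta)\Omega$ whenever $u$ solves it on $\Omega$. With $\omega\triangleq u_0(0)-\inf u_0<\infty$, convexity gives, for $0<\delta<1$,
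\begin{equation}\label{dil}
u^{\delta}(0,\cdot)\le u_0+\delta\omega\ \text{ on }\Omega,\qquad u^{-\delta}(0,\cdot)\ge u_0-\delta\omega\ \text{ on }(1-\delta)\Omega .
\end{equation}

\begin{proof}[\bf Proof of Proposition \ref{prop:flow}]
\emph{Uniqueness.} We prove a more general statement:
\begin{equation}\label{mono}
\text{if $\tilde u$ is a barrier solution on a convex domain $0\in\tilde\Omega\subset\Omega$ and $\tilde u_0\ge u_0$, then $\tilde u\ge u$.}
\end{equation}
Let $(t_n,x_n)\to(t,\bar x)$ with $\bar x\in\partial\tilde\Omega$. For $0<s<1$, convexity gives $\tilde u(t_n,sx_n)\le s\tilde u(t_n,x_n)+(1-s)\tilde u(t_n,0)$. Hence
\begin{equation}\label{lsc}
\liminf_n\tilde u(t_n,x_n)\ge\lim_{s\uparrow1}\tilde u(t,s\bar x).
\end{equation}
The right side is $+\infty$ if $t>0$. If $t=0$, it is at least $u^\delta(0,\bar x)-\delta\omega$ by \eqref{dil}. Since $u^\delta$ is continuous on $[0,\infty)\times K$, comparison gives $u^\delta-\delta\omega\le\tilde u$. Now let $\delta\downarrow0$. Note that \eqref{lsc} also shows that a barrier solution blows up at the boundary uniformly for $t$ in compact subsets of $(0,\infty)$.

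\emph{Approximation.} Let $u_0^*$ be the Legendre transform of $u_0$. Enumerate as $q_1,q_2,\dots$ the quadratics
\[
q(x)=\xi\cdot x-u_0^*(\xi)+\tfrac\gamma2(|x|^2-\Delta^2),\qquad\xi\in\mathbb Q^m,\quad\gamma\in\{1,\tfrac12,\tfrac13,\dots\}.
\]
Their supremum is $u_0$ on $\Omega$. Off $K$, the supremum of those with $\gamma=1$ is $+\infty$. Put $\psi_j\triangleq\max_{i\le j}q_i$, and for $A>1$ consider
\[
\chi(x)\triangleq\sup_{z\in4\Delta\mathbb Z^m}\big\{\psi_j(x-z)+A(z\cdot x-|z|^2/2)\big\}.
\]
This function is finite, uniformly convex and at least $\psi_j$, and $\chi-A|x|^2/2$ is periodic. For $x\in K$ and $z\ne0$ we have $z\cdot x-|z|^2/2\le-|z|^2/4$, so $\chi=\psi_j$ on $K$ if $A$ is large. Mollifying with an even kernel gives a periodically convex $\chi_j\ge\psi_j$ with $\chi_j\le u_0+1/j$ on $\Omega$.

Let $u^{(j)}$ be the solution starting from $\chi_j$. Comparison on large balls and on cubes gives
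\begin{align}
u^{(j)}&\ge q+\tfrac{mt}2\log\gamma&&\text{on $\R^m$, for }q\in\{q_1,\dots,q_j\},\label{low}\\
u^{(j)}&\le\Gamma_Q+\max\nolimits_{\bar Q}u_0+1/j&&\text{on $Q$, whenever }\bar Q\subset\Omega.\label{up}
\end{align}
Thus the $u^{(j)}$ are locally uniformly bounded on $[0,\infty)\times\Omega$. They tend to $+\infty$ locally uniformly on $[0,\infty)\times(\R^m\setminus K)$.

\emph{Compactness.} Let $(t,x)$ range over a compact subset of $(0,\infty)\times\Omega$, and let $|e|=1$. Put $\psi(s)\triangleq u^{(j)}(t,x+se)$ and $y\triangleq\psi''(0)^{-1/2}$. By Lemma \ref{lem:sc}, $(\psi'')^{-1/2}$ is $t^{-1/2}$-Lipschitz. Consider
\[
\psi(r)+\psi(-r)-2\psi(0)=\int_{-r}^r(r-|s|)\psi''(s)\,\dd s .
\]
For a small fixed $r$ the left side is bounded, while $\psi''(s)\ge(y+|s|/\sqrt t)^{-2}$. This bounds $y$ away from zero. For $r=2\Delta$ the left side tends to infinity with $j$. Hence $y\le1+2\Delta/\sqrt t$ for large $j$, since otherwise $\psi''\le1$ on $[-r,r]$.

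So $\nabla^2u^{(j)}$, its inverse and $\nabla^3u^{(j)}$ are locally bounded, and by \eqref{flow} so is $\partial_t\nabla u^{(j)}$. By interpolation, $\nabla^2u^{(j)}$ is locally uniformly $\frac12$-H\"older in $t$. Interior Schauder estimates for the differentiated equation now bound all derivatives. A subsequence converges smoothly to a solution $u$ on $(0,\infty)\times\Omega$ with positive Hessian, which satisfies the first bound of \eqref{sc}.

\emph{Initial and boundary values.} Taking the supremum over $\xi$ in the limit of \eqref{low} gives
\begin{equation}\label{low2}
u(t,\cdot)\ge u_0-\gamma\Delta^2/2+\tfrac{mt}2\log\gamma\qquad\text{on }\Omega .
\end{equation}
Together with \eqref{up} for small cubes, this shows that $u$ extends continuously to $t=0$ with value $u_0$.

Given $\bar x\in\partial\Omega$, use a supporting hyperplane to choose a cube $Q\supset\Omega$ with $\bar x\in\partial Q$. Let $Q'$ be a larger concentric cube, and let $D$ be open with $K\subset D$ and $\bar D\subset Q'$. The inequality $u^{(j)}\ge\Gamma_{Q'}+\min q_1$ holds at $t=0$, and for large $j$ it holds on $[0,t_1]\times\partial D$. It therefore holds in $D$. Letting $j\to\infty$ and then $Q'\downarrow Q$ gives $u\ge\Gamma_Q+\min q_1$, which blows up at $\bar x$.

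Finally, if $u_{ee}^{-1/2}>\Delta/\sqrt t$ at some point with $|e|=1$, then the Lipschitz bound keeps $u_{ee}$ bounded along the whole chord through that point in direction $e$. This contradicts the blow-up, and proves the second bound of \eqref{sc}.
\end{proof}

We will need solutions that are smooth up to $\partial K$. Given $\eta\in(0,1)$, choose $\delta\in(0,\eta)$ with $\delta\omega\le\eta/2$. Then choose $\delta'\in(0,\eta)$ with $u^\delta(\delta',\cdot)\le u^\delta(0,\cdot)+\eta/2$ on $K$, and put
\[
v_\eta(t,x)\triangleq u^\delta(t+\delta',x)-\eta .
\]
This is a smooth solution on $[0,\infty)\times K$, and it satisfies
\begin{equation}\label{veta}
v_\eta(0,\cdot)\le u_0\ \text{ on }\Omega,\qquad\nabla^2v_\eta\succeq\frac t{4\Delta^2}I .
\end{equation}
As $\eta\to0$, $v_\eta\to u$ locally uniformly on $[0,\infty)\times\Omega$, and with all derivatives for $t>0$. By convexity, the minimum and the minimizer of $v_\eta(\lambda,\cdot)$ over $K$ converge to those of $u(\lambda,\cdot)$.

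\subsection{The limit of the renormalization group}
Let $E\triangleq\{y\in(\R^m)^b:\sum_jy_j=0\}$, with its Euclidean measure, and let $p\triangleq m(b-1)$ be its dimension. For $V$ on $K$, extended by $+\infty$, define
\[
S_sV(x)\triangleq-\frac sb\log\Big((2\pi s)^{-p/2}\int_E\exp\Big(-\frac1s\sum_{j=1}^bV(x+y_j)\Big)\dd y\Big).
\]
Both $S_s$ and $R_k$ are monotone and commute with adding constants. The fiber measure of one block is $b^{m/2}\dd y$, so
\begin{equation}\label{RS}
R_k\av V=\av{S_{\vt_k}V}-\kappa(\vt_k).
\end{equation}

\begin{lemma}[One step]\label{lem:laplace}
Fix $c,r>0$. Let $K'\subset K$ be convex, and suppose that on $K'$ we have $cI\preceq\nabla^2V\preceq c^{-1}I$ and $|\nabla^3V|\le c^{-1}$. Put $\hat V\triangleq V+\frac{s(b-1)}{2b}\log\det\nabla^2V$. As $s\to0$, uniformly in $V$ and $x$:
\begin{enumerate}[(a)]
\item if $K'=K$, then $S_sV\ge\hat V-o(s)$ on $K$;
\item if $K'$ contains the ball of radius $r$ about $x$, then $S_sV(x)\le\hat V(x)+o(s)$;
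\item if both conditions hold and $y\in E$ has density proportional to the integrand of $S_sV(x)$, then the quadratic Wasserstein distance between $y/\sqrt s$ and $(\nabla^2V(x)^{-1/2}\zeta_j)_{j\le b}$ tends to zero, where $\zeta$ is standard Gaussian on $E$.
\end{enumerate}
\end{lemma}
\begin{proof}
Substitute $y=\sqrt sz$ and use $\sum z_j=0$. This gives $S_sV(x)=V(x)-\frac sb\log\mathcal I$, where
\[
\mathcal I=(2\pi)^{-p/2}\int_E\exp\Big(-\frac1s\sum_j\big[V(x+\sqrt sz_j)-V(x)-\sqrt s\nabla V(x)\cdot z_j\big]\Big)\dd z .
\]
Consider the set of $z$ with all $x+\sqrt sz_j\in K'$. There the integrand is at most $e^{-c|z|^2/2}$, and its exponent differs from $-\frac12\sum_jz_j^{\mathsf T}\nabla^2V(x)z_j$ by $O(\sqrt s|z|^3)$. The corresponding normalized Gaussian integral is $(\det\nabla^2V(x))^{-(b-1)/2}$. In (a) the integrand vanishes off this set. In (b) the set exhausts $E$ as $s\to0$. All three claims follow by dominated convergence, applied in (c) also with the weight $|z|^2$.
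\end{proof}

In the next lemma the data depend on a parameter, and $o(1)$ refers to a limit in that parameter.

\begin{lemma}[Many steps]\label{lem:scheme}
Let $V_{k+1}=S_{s_k}V_k$ for $\ell\le k<d$, and put $t_k\triangleq\frac{b-1}b\sum_{j=\ell}^{k-1}s_j$. Suppose that $t_d\le\lambda+1$, $\max s_k=o(1)$, and:
\begin{enumerate}[(i)]
\item $V_\ell\ge g-o(1)$ uniformly on $K$, for each $g\in C(K)$ with $g\le u_0$ on $\Omega$;
\item $V_\ell\le u_0+o(1)$ uniformly on each compact subset of $\Omega$.
\end{enumerate}
Then, uniformly in $k$, we have $V_k\ge v_\eta(t_k,\cdot)-o(1)$ on $K$ for each fixed $\eta$, and $V_k=u(t_k,\cdot)+o(1)$ on each compact subset of $\Omega$.
\end{lemma}
\begin{proof}
\emph{Lower bound.} Lemma \ref{lem:laplace}(a) and \eqref{flow} give
\begin{equation}\label{sub}
S_{s_k}v_\eta(t_k,\cdot)\ge v_\eta(t_{k+1},\cdot)-o(s_k)\qquad\text{on }K .
\end{equation}
Start from (i) with $g=v_\eta(0,\cdot)$ and use monotonicity. The errors sum to $o(1)$ because $\sum s_k$ is bounded.

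\emph{A rough upper bound.} Let $Q$ be a cube with $\bar Q\subset\Omega$, and extend $G_Q$ by $+\infty$. For $s\le1$ and $1\le\alpha\le\lambda+2$ we claim that
\begin{equation}\label{rough}
S_s(\alpha G_Q)\le\big(\alpha+\tfrac{b-1}bs\big)G_Q+C_Qs .
\end{equation}
Fix $x\in Q$, put $c_i\triangleq r\cos((x_i-a_i)/r)$, and restrict the integral to the set where $|y_{j,i}|\le c_i\sqrt s/2$ for all $i,j$. On the segments from $x$ to $x+y_j$ each cosine is at least half its value at $x$, so $\partial_i^2G_Q\le4/c_i^2$. The linear terms cancel, and therefore $s^{-1}\sum_j[G_Q(x+y_j)-G_Q(x)]\le bm/2$. The volume of the set is a constant times $s^{p/2}\prod_ic_i^{b-1}=s^{p/2}r^pe^{-(b-1)G_Q(x)}$. This proves \eqref{rough}.

By (ii) and induction, eventually $V_k\le\max_{\bar Q}u_0+1+(1+t_k)G_Q+2C_Qt_k$. So the $V_k$ are uniformly bounded above on each compact subset of $\Omega$.

\emph{The sharp upper bound.} Given $\eta>0$, by \eqref{dil} and \eqref{low2} we can choose $\delta,\delta'\in(0,\eta)$ such that $w(t,x)\triangleq u^{-\delta}(t+\delta',x)+\eta$ satisfies $w(0,\cdot)\ge u_0$ on $D\triangleq(1-\delta)\Omega$. Set $w=+\infty$ off $D$. By (ii), $V_\ell\le w(0,\cdot)+o(1)$.

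Let $M$ bound all the $V_k$ above on $\bar D$. The set $\{w\le M\}\subset[0,\lambda+1]\times D$ is compact. Suppose that $V_k\le w(t_k,\cdot)+\gamma$ with $\gamma\ge0$. If $w(t_{k+1},x)>M$, then $V_{k+1}(x)\le w(t_{k+1},x)$ automatically. Otherwise $x$ lies in a fixed compact subset of $D$, and Lemma \ref{lem:laplace}(b) gives $V_{k+1}(x)\le w(t_{k+1},x)+\gamma+o(s_k)$. Hence $V_k\le w(t_k,\cdot)+o(1)$ for all $k$. Both $w$ and $v_\eta$ tend to $u$ locally uniformly on $[0,\infty)\times\Omega$ as $\eta\to0$, which completes the proof.
\end{proof}

In the rest of this subsection, $o(1)$ refers to the limit $d\to\infty$ followed by $\ell\to\infty$. The next lemma adapts the classical proof of equivalence of ensembles.

\begin{lemma}[The finest scales]\label{lem:fine}
There are functions $V_\ell$ on $K$, depending also on $d$, that satisfy (i) and (ii) of Lemma \ref{lem:scheme} and
$\av{V_\ell}-C_\phi2^{-\ell}\le F_\ell\le\av{V_\ell}+C_\phi2^{-\ell}$.
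\end{lemma}
\begin{proof}
Apply $R_0,\dots,R_{\ell-1}$ to the decoupled energy of \eqref{cut}. The integrals factor over the blocks of side $2^\ell$, so the result has the form $\av{V_\ell}$. The stated inequalities follow by monotonicity.

Put $n\triangleq b^\ell$. By \eqref{gibbs} and \eqref{temp},
\begin{equation}\label{Vl}
V_\ell(x)=\inf_\mu\Big\{\E_\mu[f_\ell]-\frac\tau nH(\mu)-\sum_{k<\ell}\gamma_kh_k(\mu)\Big\},\qquad\gamma_k\triangleq\vt(1-b^{-k-1})b^{k-\ell}\in(0,\vt).
\end{equation}
Here $\mu$ ranges over distributions on $\{w\in K^{\Lambda_\ell}:\av w=x\}$, and $h_k\triangleq h(W^{(k)}|W^{(k+1)})$. Their sum $H\triangleq\sum_kh_k$ is the entropy relative to the fiber measure $n^m\dd w_1\cdots\dd w_{n-1}$. Each $h_k$ is at most a constant $C_\ell\ge0$, and so each is also at least $H-\ell C_\ell$. Recall that $\vt\to0$ as $d\to\infty$.

(i) Given $\mu$ of finite entropy, replace the last site by an independent uniform point of $K$. The new distribution has differential entropy $H(\mu)-m\log n+\log\vol K$. Its energy differs from that of $\mu$ by $O(1/n)$. Its expected average is a point $x'\in\Omega$ with $|x'-x|\le\Delta/n$. So the expression in \eqref{Vl} is at least
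\[
u_{0,\ell}(x')-o(1)\ge u_0(x')-o(1)\ge g(x')-o(1)\ge g(x)-o(1).
\]

(ii) Fix a compact $C\subset\Omega$ and $\delta\in(0,1)$. Put $r\triangleq\dist(C,\partial K)$, and take a finite $\delta r/2$-net in $C$. For each point $\bar x$ of the net, tile $\Lambda_\ell$ with independent copies of a nearly optimal distribution for $u_{0,\ell_0}(\bar x)$, where $\ell_0$ is large and fixed. By \eqref{cut}, the resulting $W$ satisfies $\E[f_\ell(W)]-\tau h(W)/n\le u_0(\bar x)+\delta$. Also $h(W)/n$ is finite and independent of $\ell$.

The event $\mathcal G\triangleq\{|\av W-\bar x|\le\delta r/2\}$ has probability tending to one as $\ell\to\infty$. Since
\[
h(W)\le\log2+\Pr(\mathcal G)\,h(W|\mathcal G)+\Pr(\mathcal G^c)\,n\log\vol K,
\]
conditioning on $\mathcal G$ loses at most $o(n)$ entropy. It changes the energy by $o(1)$. For $x\in C$ within $\delta r/2$ of $\bar x$, define on $\mathcal G$
\[
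W_i'\triangleq x+(1-\delta)(W_i-\av W)=(1-\delta)W_i+\delta\Big(x+\frac{1-\delta}\delta(x-\av W)\Big).
\]
The point in the last parentheses is within $r$ of $x$, so it lies in $K$. Thus $W'$ is $K$-valued, $\av{W'}=x$, and $|W_i'-W_i|\le\delta\Delta$. Subadditivity of entropy for the pair $(W-\av W,\av W)$ gives
\[
H(W')\ge h(W|\mathcal G)-\log\vol K+mn\log(1-\delta).
\]
In particular the $h_k(W')$ are bounded independently of $d$ and $x$. Inserting $W'$ in \eqref{Vl} gives
\[
V_\ell(x)\le u_0(\bar x)+\delta+\mathrm{osc}_\phi(\delta\Delta)-\tau m\log(1-\delta)+o(1),
\]
where $\mathrm{osc}_\phi$ is the modulus of continuity of $\phi$. As $\delta$ is arbitrary and $u_0$ is uniformly continuous on $C$, (ii) follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:RG}]
Take $V_\ell$ from Lemma \ref{lem:fine}, and $s_k=\vt_k$. By \eqref{temp}, $|\vt_k-\vt|=O(b^{-k})$. The function $\kappa(\cdot)$ is $\frac12$-H\"older on bounded intervals and tends to zero at $0$. Hence $\max_{k\ge\ell}\vt_k=o(1)$ and, uniformly in $\ell\le k\le d$,
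\begin{equation}\label{clock}
t_k=k\eps+o(1),\qquad\sum_{j=\ell}^{k-1}\kappa(\vt_j)=k\kappa+o(1).
\end{equation}
By \eqref{RS} and monotonicity, $F_k+k\kappa=\av{V_k}+o(1)$. Lemma \ref{lem:scheme} now gives the first claim, since the quantity in the theorem does not depend on $\ell$. It also gives, for each fixed $\eta$ and all $k\ge k_d$,
\begin{equation}\label{global}
F_k(w)+k\kappa\ge\av{v_\eta(k\eps,w)}-o(1)\qquad\text{for all }w\in K^{\Lambda_{d-k}}.
\end{equation}
For the second claim use \eqref{value}, where $\bs_d=\vt_d\to0$. Restricting the integral to a small ball about $x^\star$ gives the upper bound. Inequality \eqref{global}, followed by $\eta\to0$, gives the lower bound.
\end{proof}

\subsection{The limit of the maximizer}
We use Talagrand's inequality in the following form \cite{BL}. If $\pi$ has density $e^{-V}$ on a convex subset of a Euclidean space and $\nabla^2V\succeq\alpha I$, then $\mathcal W_2^2(\mu,\pi)\le\frac2\alpha D(\mu\|\pi)$ for every $\mu$. Optimal couplings can be chosen measurably in a parameter \cite[Corollary 5.22]{Vi}.

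\begin{proof}[\bf Proof of Theorem \ref{thm:max}]
Here $o(1)$ refers to the successive limits $d\to\infty$, $\ell\to\infty$ and $\eta\to0$.

\emph{Step 1: near-optimality controls the refinement kernels.} Let $\pi_{k,x}$ be the distribution on $E$ proportional to $\exp(-\sum_jv_\eta(t_k,x+y_j)/\vt_k)$, restricted to $\{x+y_j\in K\text{ for all }j\}$. For $G=\av{v_\eta(t_k,\cdot)}$, the kernel $P_k^G$ draws the deviations of children from their parents independently over the blocks, according to these distributions. Let $D_k$ be the conditional relative entropy in \eqref{gibbs} for this $G$.

In \eqref{chain}, apply \eqref{gibbs} with $G=F_k$ for $k<\ell$, and discard the relative entropies. By Lemma \ref{lem:fine}, $F_\ell\ge\av{v_\eta(0,\cdot)}-o(1)$. For $k\ge\ell$, apply \eqref{gibbs} with $G=\av{v_\eta(t_k,\cdot)}$, and then \eqref{RS} and \eqref{sub}. Using \eqref{clock} and $h(W^{(d)})\le\log\vol K$, we get
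\[
J_d(P_d)+d\kappa\ge\E[v_\eta(\lambda,W^{(d)})]+\sum_{k=\ell}^{d-1}\bs_kD_k-o(1).
\]
By Theorem \ref{thm:RG}, the left side is $\min_Kv_\eta(\lambda,\cdot)+o(1)$. The convexity bound \eqref{veta} is uniform in $\eta$, so
\begin{equation}\label{stab}
\E|W^{(d)}-x^\star|^2=o(1),\qquad\sum_{k=\ell}^{d-1}\bs_kD_k=o(1).
\end{equation}

\emph{Step 2: the coupling.} For $k\ge t_0/\eps$ we have $\vt_k/\vt\to1$ uniformly, and eventually $t_k\ge t_0/2$. Then any product of the $\pi_{k,x}$ satisfies Talagrand's inequality with $\alpha=c/\vt_k$, where $c\triangleq t_0/(8\Delta^2)$.

We construct the variables from coarse to fine. Given everything at the scales above $k$, draw the deviations $Y^{(k)}$ of $W^{(k)}$ from their parents jointly with an array $\tilde Y^{(k)}$. For this use an optimal coupling of the true conditional distribution given $W^{(k+1)}$ with the product of the $\pi_{k,x}$. Since $\vt_k/n_k=\bs_k$, \eqref{stab} gives
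\[
\sum_{k\ge t_0/\eps}\E\av{|Y^{(k)}-\tilde Y^{(k)}|^2}\le\frac2c\sum_k\bs_kD_k=o(1).
\]
Next, independently in each block with parent $x$, draw a standard Gaussian $\zeta$ on $E$ so that $(\sqrt\vt\,\Sigma(k\eps,x)\zeta_j)_j$ is optimally coupled with that block of $\tilde Y^{(k)}$. By Lemma \ref{lem:laplace}(c) and the smooth convergence $v_\eta\to u$, the squared cost is $\vt\cdot o(1)$, uniformly in $k$ and in $x$ in a compact subset of $\Omega$.

Conditionally on the coarser scales, the blocks of $\tilde Y^{(k)}$ are independent. Hence the vectors $\zeta$ are independent standard Gaussians over all blocks and scales. They have the law of $(\xi_j-\bar\xi)_j$, and we run Algorithm \ref{alg} with them.

Let $\zeta_k$ be the component belonging to the random site at scale $k$. The vectors $\sqrt\vt\,\zeta_k$ are independent and $N(0,\eps I)$, and
\[
X_k=X_{k+1}+\Sigma(k\eps,X_{k+1})\sqrt\vt\,\zeta_k,\qquad M_k=M_{k+1}+\Sigma(k\eps,M_{k+1})\sqrt\vt\,\zeta_k+r_k,
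\]
where the second equation defines $r_k$. Reveal the scales one at a time, together with the block containing the random site. The next child is uniform and deviations within a block sum to zero, so $\zeta_k$ and $r_k$ are martingale differences. The two coupling estimates give, for every compact $C\subset\Omega$,
\begin{equation}\label{rem}
\sum_{k\ge t_0/\eps}\E\big[|r_k|^2\,\mathbf 1\{M_{k+1}\in C\}\big]=o(1).
\end{equation}

\emph{Step 3: the diffusion stays inside.} The coefficient $\Sigma$ is locally Lipschitz, so \eqref{sde} has a unique solution until it leaves $\Omega$. By It\^o's formula, $u(\lambda-s,Z_s)$ has drift $m/2-\partial_tu$. By \eqref{flow} and \eqref{sc}, this is bounded above for $s\le\lambda-t_0$. Hence $\E[u(\lambda-s,Z_s)]$, with $s$ stopped at $\lambda-t_0$ or on leaving a compact set, is bounded independently of that set. Since $u$ is bounded below and blows up uniformly at $\partial\Omega$ for $t_0\le t\le\lambda$, the process does not reach $\partial\Omega$.

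The sequence $X_k$ is an Euler scheme for \eqref{sde}. By localization and the standard theorem for Lipschitz coefficients, it converges in distribution to $Z$. In particular, given $\gamma>0$, there is a compact $C'\subset\Omega$ that contains the whole path $(X_k)$ with probability at least $1-\gamma$ for large $d$.

\emph{Step 4: comparison of the paths.} Let $C\subset\Omega$ be a compact convex neighborhood of $C'$. Let $L_C$ be a Lipschitz constant in $x$ for $\Sigma$ on $[t_0,\lambda]\times C$, in the Hilbert--Schmidt norm. Let $\delta_k$ be the martingale $M_k-X_k$, stopped the first time that either process lies outside $C$. Then
\[
\E|\delta_k|^2\le(1+2L_C^2\eps)\,\E|\delta_{k+1}|^2+2\,\E\big[|r_k|^2\,\mathbf 1\{M_{k+1}\in C\}\big].
\]
By \eqref{stab}, \eqref{rem} and Doob's inequality, $\E\max_k|\delta_k|^2=o(1)$. If $X$ stays in $C'$ and $\max|\delta_k|<\dist(C',\partial C)$, no stopping occurs. As $\gamma$ is arbitrary, $\max_k|M_k-X_k|\to0$ in probability.

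The convergence also holds in mean square. Indeed, $M$ is bounded, and $\max_k|X_k|$ has bounded fourth moment because $\|\Sigma\|\le\Delta/\sqrt{t_0}$. The infimum over couplings of the expectation in the theorem depends only on $d$, so it tends to zero. The convergence of $M$ to $Z$ then follows from that of $X$.
\end{proof}

\section{Proofs for Section \ref{sec:KE}}
\begin{proof}[\bf Proof of Theorem \ref{thm:KE}]
By differentiation and uniqueness, the barrier solution with initial value $0$ is
\begin{equation}\label{self}
\bar u(t,x)=tU(x)+\tfrac m2(t\log t-t).
\end{equation}

(a) For $0<\delta<1$, the function $\bar u^{-\delta}$ is a barrier solution on $(1-\delta)\Omega$ with initial value $0$. By \eqref{mono},
\[
\bar u+\inf u_0\le u\le\bar u^{-\delta}+\max_{(1-\delta)K}u_0\qquad\text{on }(1-\delta)\Omega .
\]
Divide by $t$, subtract $\frac m2(\log t-1)$, and let $t\to\infty$ and then $\delta\to0$.

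(b) After division by $-d$, the objective differs by $O(1/d)$, uniformly in $P$, from $J_d$ with $\phi=0$, $\tau=0$ and $\lambda=1$. For these data $u_0=0$ and $u=\bar u$. So $P_d$ is nearly optimal for $J_d$, and Theorem \ref{thm:max} applies.

The martingale $Z$ is bounded. It therefore converges as $s\uparrow1$, and its quadratic variation $\int_0^1\operatorname{tr}(\nabla^2U(Z_s)^{-1})\,\dd s/(1-s)$ is almost surely finite. This forces the limit to lie in $\partial K$. The function $\dist(\cdot,\partial K)$ is concave on $K$, so by Jensen's inequality
\[
\E\av{\dist(W,\partial K)}\le\E\big[\dist(M_{\lceil t_0/\eps\rceil},\partial K)\big]\to\E\big[\dist(Z_{1-t_0},\partial K)\big].
\]
The last quantity tends to zero with $t_0$.

(c) Take $b=2$ and $s=2/d$. By the definition of $S_s$, the function $S_s(-s\log p_k)$ equals $-s\log p_{k+1}$ plus a constant. Apply Lemma \ref{lem:scheme} with $\ell=0$, $s_k=s$, $u_0=0$ and $V_0=-s\log p_0$, which tends to zero uniformly on $K$. Then $t_d=1$, so $V_d\to U-m/2$ locally uniformly and $V_d\ge v_\eta(1,\cdot)-o(1)$ on $K$. Since $p_d$ is a probability density,
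\[
s\log p_d=-V_d-s\log\int_Ke^{-V_d/s}.
\]
As in the proof of Theorem \ref{thm:RG}, $-s\log\int_Ke^{-V_d/s}\to\min U-m/2$. The claim follows.
\end{proof}

\section{Proofs for Section \ref{sec:NN}}
\begin{proof}[\bf Proof of Theorem \ref{thm:NN}]
The hidden states are uniformly bounded, and one layer differs from the continuous flow over time $1/N$ by $O(N^{-2})$. By Gr\"onwall's inequality, $L_N-L\to0$ uniformly over the weights. The functional $L$ is weakly continuous: the trajectories are equicontinuous, and the integral equation is linear in $A$, so it passes to weak limits.

Let $\Pi_j$ average $A$ over the $2^j$ dyadic intervals. Then $\Pi_jA\to A$ uniformly on $\mathcal A$ in a metric for the weak topology, so $\omega_j\triangleq\sup_A|L(\Pi_jA)-L(A)|\to0$. Since $u(\lambda,\cdot)$ is convex and lower semicontinuous, $\Phi$ is weakly lower semicontinuous and has a minimizer $A^\star$.

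Fix $j$ and replace the energy $L_N$ by $L\circ\Pi_j$. This changes the objective $J_d$ by at most $\omega_j+o(1)$ as $d\to\infty$. The new energy depends only on $A^{(d-j)}$, so it passes unchanged through $R_0,\dots,R_{d-j-1}$. Its effective energy at scale $d-j$ is thus $L+F_{d-j}$, where $F_{d-j}$ is computed for $\phi=0$. The remaining $j+1$ entropies in \eqref{chain} are bounded above independently of $d$, and their weights tend to zero. Also $j\kappa\to0$.

By Jensen's inequality, $\Pi_jA^\star$ takes values in $\Omega$ and $\Phi(\Pi_jA^\star)\le\min\Phi+\omega_j$. Draw $A^{(d-j)}$ uniformly from a small box about $\Pi_jA^\star$, and refine it optimally. Theorem \ref{thm:RG}, followed by shrinking the box, gives
\[
\limsup_d\,(\min J_d+d\kappa)\le\min\Phi+2\omega_j .
\]
On the other hand, \eqref{chain}, \eqref{gibbs} and \eqref{global} show that under the posterior
\[
\min J_d+d\kappa\ge\E\Big[L(A)+\int_0^1v_\eta(\lambda,\Pi_jA(s))\,\dd s\Big]-2\omega_j-o(1).
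\]
The expression in brackets is continuous on $\mathcal A$. So its expectation under any subsequential limit $P_\infty$ of the posteriors is at most $\min\Phi+4\omega_j$.

Let $j\to\infty$, using that $\Pi_jA\to A$ almost everywhere and that $v_\eta(\lambda,\cdot)$ is bounded and continuous. Then let $\eta\to0$. The functions $v_\eta(\lambda,\cdot)$ are uniformly bounded below and converge to $u(\lambda,\cdot)$ at every point of $K$, with limit $+\infty$ on $\partial K$. Fatou's lemma gives $\E_{P_\infty}[\Phi]\le\min\Phi$, so $P_\infty$ is carried by the minimizers of $\Phi$. Compactness of $\mathcal A$ and the portmanteau theorem give the first claim. The formula for $\tau=0$ is \eqref{self}.
\end{proof}

\end{document}
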